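# Minimizers of eigenvalues of the planar magnetic Dirichlet Laplacian with strong constant magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge2$ and every sufficiently strong constant magnetic field, we determine the planar open sets of given area that minimize the $n$-th eigenvalue of the magnetic Dirichlet Laplacian. The minimizer exists and is unique. For $n=2$ it is a disk. For $n\ge3$ it is an annulus whose hole is doubly exponentially small in the magnetic flux. Baur conjectured that the disk is optimal whenever the flux is at least $n$. We show that for $n\geq 3$ this fails at every such flux.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be an open set of finite measure and let $A(x)=\frac B2(-x_2,x_1)$ with $B>0$. The operator $(-i\nabla+A)^2$ with Dirichlet boundary condition has eigenvalues $\lambda_1(\Omega,B)\le\lambda_2(\Omega,B)\le\dots$. We study the problem
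$$\min\{\lambda_n(\Omega,B):\ \Omega\text{ open},\ |\Omega|=1\}.\tag{1.1}$$
Its natural parameter is the flux $\phi=B|\Omega|/2\pi$.

Without a field, (1.1) is solved by a disk for $n=1$ (Faber–Krahn) and by two equal disks for $n=2$ (Krahn–Szegő). For $n\ge3$, minimizers exist among quasi-open sets [6, 13], but to our knowledge none has been identified. With a field, the case $n=1$ is settled.

**Theorem 1.1** (Erdős [8]). *For $n=1$ and every $B$, the disk solves (1.1).*

Ghanta, Junge and Morin [10] made this inequality quantitative. Baur [3] computed numerical minimizers for $n\le7$ and conjectured that the disk solves (1.1) whenever $\phi\ge n$. Building on the asymptotics of [2, 11], Lotoreichik and Morin [12] showed that simply connected domains that do at least as well as the disk approach it in measure as $B\to\infty$. They note that this does not decide the conjecture even for large $B$.

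We solve (1.1) exactly in strong fields, for every index and without assumptions on topology or regularity.

**Theorem 1.2.** *For every $n\ge2$ there is $B_n$ such that, for $B\ge B_n$, problem (1.1) has a minimizer, unique up to translations and sets of capacity zero.*

1. *For $n=2$ it is a disk.*
2. *For $n\ge3$ it is an annulus $\{r<|x|<\sqrt{r^2+1/\pi}\}$ on which $\lambda_{n-1}=\lambda_n$. Its inner radius satisfies*
$$\log\frac1r\sim\frac{(n-1)!}{2}\,\phi^{-n}e^{\phi}\qquad(B\to\infty).$$

The threshold $B_n$ is not explicit. The failure of the disk, however, is elementary and needs no strong field.

**Proposition 1.3.** *If $n\ge3$ and $\phi\ge n$, the disk does not solve (1.1).*

The reason is that the $n$-th eigenfunction of the disk vanishes to order $n-1$ at the center. For $n\ge3$ it therefore pays to move area from the center to the rim. The hole grows until its capacity has lifted the radial mode to the level of $\lambda_n$. The computations in [3] use simply connected shapes and cannot detect this.

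The gain over the disk is doubly exponentially small, so we need inequalities that are exact for the annulus and valid for arbitrary open sets. We use the level set method of Erdős [8], Fuglede's expansion of the isoperimetric deficit [9], and the quantitative Saint-Venant inequality [5]. The use of level sets in the Fock space follows Nicola and Tilli [14]. The idea of controlling spectra and resolvents sharply by a torsion deficit comes from the non-magnetic works [1, 7].

Section 2 fixes notation and introduces the candidate minimizer. Section 3 develops three tools, and Section 4 proves Theorem 1.2. The appendix contains the computations for disks and annuli, including the proof of Proposition 1.3.

## 2. Preliminary propositions

We scale to $B=2$, identify $\mathbb R^2$ with $\mathbb C$, and write $z=\sqrt t\,e^{i\theta}$ and $k=n-1$. Integrals over planar sets refer to $dm=dx/\pi$, so $m(\Omega)$ is the flux. Put
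$$d_+=\partial_{\bar z}+\tfrac z2,\qquad d_-=\partial_z-\tfrac{\bar z}2=-d_+^*,\qquad H=d_+^*d_+ .$$
Then $\|d_-u\|^2=\|d_+u\|^2+\|u\|^2$. Up to complex conjugation, the magnetic Laplacian is $4H+2$. We write $\mu_j(\Omega)$ for the eigenvalues of the Dirichlet realization $H_\Omega$, and $H_0^1(\Omega)$ for its form domain.

On the plane, $H$ has spectrum $\{0,1,2,\dots\}$ and commutes with the magnetic translations $\mathcal T_wu(z)=e^{-i\operatorname{Im}z\bar w}u(z+w)$. Let $P$ be the projection onto its kernel, which consists of the $L^2$ functions $Fe^{-t/2}$ with $F$ entire.

For an open set $U$ of finite measure, let $\mathsf R_U=(H_U+\frac12)^{-1}$. The torsion function $w_U$ vanishes on $\partial U$, solves $-\Delta w_U=4$, and maximizes $\int(2h-\frac14|\nabla h|^2)$. Set $\delta(U)=\frac12m(U)^2-\int w_U$.

**Proposition 2.1.**

1. *$\|u-Pu\|\le\|d_+u\|$, $\|Pu\|_\infty\le\|u\|$, and $\|u\|_q\le C\sqrt q\,\|d_-u\|$ for $2\le q<\infty$.*
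2. *$\delta(U)\ge0$, and some disk $D'$ with $m(D')=m(U)$ satisfies $m(U\triangle D')^2\le C\delta(U)$.*
3. *$\|\mathsf R_Uf\|_\infty\le Cm(U)^{1/2}\|f\|$. If $U'\subset U$, then $|(\mathsf R_U-\mathsf R_{U'})f|\le\|f\|_\infty(w_U-w_{U'})$.*

*Proof.* Part 1 follows from the spectral gap, the kernel of $P$, and the diamagnetic and Sobolev inequalities. Part 2 is the Saint-Venant inequality in the form of [5]. Part 3 follows from the Feynman–Kac–Itô formula [16] and the corresponding non-magnetic facts. ∎

For any disk $D'$ with $m(D')=m(U)$, put $\varepsilon(U,D')=\int(2w_{U\cup D'}-w_U-w_{D'})$. Applying parts 2 and 3 to $U\cup D'$ gives
$$\|w_U-w_{D'}\|_1,\ \ \|\mathsf R_U-\mathsf R_{D'}\|_{\infty\to1}\ \le\ \varepsilon(U,D')\ \le\ \delta(U)+2m(U)\,m(U\triangle D').\tag{2.1}$$

Let $D_b=\{t<b\}$ and $\mathcal A(a,b)=\{a<t<b\}$, with $\mathcal A(0,b)=D_b$. Let $\nu_j(a,b)$ be the lowest eigenvalue on $\mathcal A(a,b)$ in the sector of functions $z^jg(t)e^{-t/2}$. For fixed $j\ge0$ it is known [11, 4] that
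$$\nu_j(0,b)\sim b^{j+1}e^{-b}/j!\qquad(b\to\infty).\tag{2.2}$$
The next two propositions are proved in the appendix.

**Proposition 2.2.** *For large $\phi$ there is $\mathcal A_*=\mathcal A(a_*,b_*)$, with $b_*=a_*+\phi$, such that*
$$\mu:=\nu_k(a_*,b_*)=\mu_n(\mathcal A_*)<\mu_{n+1}(\mathcal A_*),\qquad\mu\sim\phi^ne^{-\phi}/k!.$$
*If $n=2$, then $a_*=0$. If $n\ge3$, then $\nu_0(a_*,b_*)=\mu$ and $\log(1/a_*)\sim1/\mu$.*

From now on $n$ is fixed and limits refer to a sequence $\phi\to\infty$. Constants $c,C$ depend only on $n$. The letter $\Lambda$ denotes a quantity of the form $e^{C\phi}$ and may change from line to line. We put
$$S=\log^2\phi,\qquad r_0=e^{-\phi^2},\qquad Q_W[u]=\int_W\big(|d_+u|^2-\mu|u|^2\big),\qquad Q=Q_{\mathbb C}.$$
By (2.2),
$$Q[\zeta]\ge e^{-2S}\|d_-\zeta\|^2\qquad\text{for }\zeta\in H_0^1(D_{2S}).\tag{2.3}$$

In sector $j$ the equation $Hu=\mu u$ reads
$$(t^{j+1}e^{-t}g')'+\mu t^je^{-t}g=0.\tag{2.4}$$
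Every solution of $Hu=\mu u$ in a centered disk is a series $\sum c_je_j$, where, with Kummer's function $M$,
$$e_j=z^jM_j(t)e^{-t/2}\ \ (j\ge0),\qquad e_{-j}=\bar z^jM(j-\mu,j+1,t)e^{-t/2}\ \ (j\ge1).$$
Here $M_j(t)=M(-\mu,j+1,t)$, and $M_j-1$ and $M_j'$ are $O(\mu e^t)$ uniformly in $j$. The Kummer factor in $e_{-j}$ is positive and increasing.

Let $v_0=e_k$. For $k\ge2$, $0<a\le\mu^2$ and $t\le 2S$, let $v_a=z^kg_ae^{-t/2}$, where
$$g_a(t)=ka^kM_k(t)\int_a^{\max(t,a)}\frac{e^x\,dx}{x^{k+1}M_k(x)^2}=M_k(t)\Big[\big(1-(a/t)^k\big)_++O(\mu)\Big].$$
Thus $v_a$ vanishes on $D_a$ and solves $Hv_a=\mu v_a$ outside it. Away from the origin, $d_+v_a=O(\mu)$ locally in $C^1$.

Finally, fix $T_0\ge2k+1$ with $\int_{T_0}^\infty x^ke^{-x}dx\le\frac1{20}$.

**Proposition 2.3.** *Let $|b-\phi|\le\mu$, and let $(j,T)$ be $(k,T_0)$ or $(0,S/2)$. Then (2.4) has a solution on $[T,b]$ with $g(T)=1$, $g(b)=0$ and $g'<0$. The function $y=-tg'/g$ satisfies $y\ge4\mu$ and $y(T)\le1$.*

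*If $j=k$, then $t^{k+1}e^{-t}|g'|\asymp\mu$ on $[T_0,b]$, and $\mathcal E(a,b)=Q_{D_{T_0}}[v_a]+y(T_0)|v_a|^2_{t=T_0}$ satisfies*
$$\mathcal E(a,\phi+a+a')\ge c\mu(a_*-a)_+-C\mu(a-a_*)_+-C\mu a'\tag{2.5}$$
*for $0\le a,a'\le\mu^2$, where $a=0$ if $n=2$.*

## 3. Analytical methods

### 3.1. A level set inequality

In this subsection $\mu$ may be any number in $[0,1]$. Let $0\le j<T<b$. Let $g$ solve (2.4) on $[T,b]$ with $g(b)=0$ and $g'<0$, and assume that $y=-tg'/g$ satisfies $(1-j/t)y\ge2\mu$. Put
$$\kappa=\frac{2y}{2y+t-j}\in(0,1],\qquad\omega=2\kappa-\kappa^2\ge\kappa.$$
Let $G\subset G'$ be smooth bounded open sets with $m(G)=T$. Let $u$ be compactly supported and smooth outside $G$, and put $\rho=|u|$. We assume the following.

- $m(G\cup\operatorname{supp}u)<b$.
- $\rho=\rho_0>0$ on $\partial G$, and $u$ has total winding number $j$ along $\partial G$.
- Either $G'=G$ and $\rho_1:=\rho_0$, or $G'\setminus G$ is a ring across which $\rho$ decreases, without critical points, to a constant $\rho_1>0$ on $\partial G'$.
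- The set $E=\{\rho>\rho_1\}\setminus G'$ has $m(E)\le\frac14$.

Let $\hat\rho$ equal $\rho_0$ on $G$, $\rho_1$ on $E$, and $\rho$ elsewhere. Let $s(r)=m\{\hat\rho>r\}$, let $\rho^*$ be the decreasing rearrangement of $\hat\rho$, and let $2\pi\ell(r)$ be the length of $\{\hat\rho=r\}$. By the Cauchy–Schwarz and isoperimetric inequalities, for almost every $r$,
$$\mathfrak d(r):=\frac1{4\pi}\int_{\{\hat\rho=r\}}|\nabla\rho|\,d\mathcal H^1-\frac{s(r)}{|s'(r)|}\ \ge\ \frac{\ell(r)^2-s(r)}{|s'(r)|}\ \ge\ 0.\tag{3.1}$$
Put $Z=\{0<\hat\rho<\rho_0\}\setminus E$, and let $R$ be the multiple of $t^{j/2}e^{-t/2}g$ with $R(T)=\rho_0$.

**Proposition 3.1.** *We have $Q_{\mathbb C\setminus G}[u]\ge y(T)\rho_0^2+\mathcal D_1+\mathcal D_2+\frac12\mathcal D_3$, where*
$$\mathcal D_1=\int_Z\big|d_+u-\kappa(s(\rho))\,u\,\partial_{\bar z}\log\rho\big|^2,\qquad\mathcal D_2=\int_0^{\rho_0}\omega(s(r))\,\mathfrak d(r)\,dr,$$
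$$\mathcal D_3=\int_T^b\omega\,sR^2\,|(\rho^*/R)'|^2\,ds.$$

*Proof.* Since $u$ has no zeros in $\{\hat\rho\ge r\}\setminus G$, its total winding number along a regular level set is $j$. By Stokes' theorem, the circulation of the gauge-invariant phase gradient along that set is $2\pi(j-s(r))$. With $\kappa$ evaluated at $s(\rho)$, the coarea formula gives
$$2\operatorname{Re}\int_Z\kappa\,\frac{\bar u}\rho\,d_+u\;\partial_z\rho=\frac12\int_Z\kappa|\nabla\rho|^2+\int_0^{\rho_0}\kappa\,r\,(j-s(r))\,dr.$$
Expanding the square in $\mathcal D_1$, we obtain
$$\int_Z|d_+u|^2-\mu\int_{\mathbb C\setminus G}\hat\rho^2=\mathcal D_1+\mathcal D_2+\int_T^b\big[\omega s(\rho^{*\prime})^2+\kappa(s-j)\rho^*\rho^{*\prime}-\mu\rho^{*2}\big]ds.$$
We have $-R'/R=(2y+s-j)/2s$, and (2.4) gives
$$y'-\mu=\frac{y^2+(s-j)y}{s}=\omega s(R'/R)^2.$$
So the last integrand equals $\omega sR^2|(\rho^*/R)'|^2-(y\rho^{*2})'$. Since $\rho^*$ vanishes near $b$, its integral is $\mathcal D_3+y(T)\rho_0^2$.

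On $E$ the winding numbers vanish. Put $x=\rho-\rho_1$. The same computation with the constant $\kappa=\mu$, followed by the Faber–Krahn inequality, gives
$$Q_E[u]\ge\mu\int_E\Big(4x^2-\tfrac32(\rho^2-\rho_1^2)-\rho_1^2\Big)\ge-2\mu\rho_1^2m(E).$$
Half of this amount is already counted in $-\mu\int\hat\rho^2$. The other half is at most $\frac12\mathcal D_3$ in size, because $\rho^*=\rho_1$ on an interval of length $m(E)$ and $\omega s(R'/R)^2\ge2\mu$. ∎

### 3.2. Concentration of low-energy states

Let $\mathcal P_k$ be the space of polynomials in $z$ of degree at most $k$.

**Proposition 3.2.** *Let $m(\Omega)=\phi$, and let $Q\le0$ on an $n$-dimensional space $V\subset H_0^1(\Omega)$. After magnetic translations and along a subsequence, there are linear bijections $\iota:\mathcal P_k\to V$ with $\iota p\to pe^{-t/2}$ in $L^2$.*

*Moreover, if $u\in V$ and $u\to pe^{-t/2}\neq0$, there are $p_\phi\to p$ in $\mathcal P_k$ with*
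$$|Pu|\ge\tfrac12|p_\phi|\,e^{-t/2-|z|}\quad\text{on }D_{2S}.\tag{3.2}$$

*Proof.* Let $u\in V$ be unit vectors, and write $Pu=Fe^{-t/2}$. We first show that there are $w\in\mathbb C$ and $p\in\mathcal P_k$, depending on $\phi$, with
$$\|\mathcal T_wu-pe^{-t/2}\|\to0,\qquad P\mathcal T_wu=(1+o(1))\,pe^{-t/2}\ \text{ on }D_{3S}.\tag{3.3}$$

Apply Proposition 3.1 to smooth approximations of $u$, with spectral parameter $0$, $j=0$, $b=\phi$, and $G=G'$ a superlevel set. In this case $y(T)\ge Te^{T-\phi}$. It follows that $m\{|u|^2>2\mu\}\le\phi-\log\phi$.

Put $L=\log(1/6\mu)=\phi-n\log\phi+O(1)$ and $h=\log|Pu|^2+L$. Since $\|u-Pu\|^2\le\mu$,
$$m\{h>0\}\le\phi-\log\phi+1=L+k\log L+O(1).$$
The function $h_+$ is the torsion function of $\{h>0\}$. Hence $\int h_+\le\frac12L^2+(k+o(1))L\log L$.

Translate so that $|Pu|$ is largest at $0$. Then $|F(0)|^2\ge1/2\phi$. If $z_i$ are the zeros of $F$, Jensen's formula for $\int_{D_L}h$ gives
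$$\int_{t>L}h_++\sum_i\int_0^L\log_+\frac t{|z_i|^2}\,dt\le(k+o(1))L\log L-L\log|F(0)|^2.\tag{3.4}$$
The right side is $O(L\log L)$.

Since $\Delta h\ge-4$, averaging over disks of radius $L^{1/4}$ gives $h\le CL^{1/2}\log L$ for $|z|\ge L^{1/2}+L^{1/4}$. By the maximum principle, $\log|F|\le CL^{3/4}$ for smaller $|z|$. Thus $|Pu|^2\le e^{-L/5}$ for $t\ge L/4$, and
$$\int_{t\ge L/4}|Pu|^2\le\phi e^{-L/5}+\mu\to0.$$

By (3.4), $F$ has $O(\log L)$ zeros in $D_{L/2}$. Each zero with $|z_i|\le L^{1/(4n)}$ contributes at least $(1-\frac1{2n})L\log L-L$, so the number of such zeros is bounded. On $D_{L/2}$ write $F=p\,p_1e^\psi$ with $\psi(0)=0$. Here $p/F(0)$ is the product of the factors $1-z/z_i$ over these near zeros, and $p_1$ is the product over the other zeros in $D_{L/2}$.

Then $|p_1|\le e^{|z|}$, and $p_1\to1$ uniformly on $D_{4S}$. The maximum principle for $F/(pp_1)$ on $D_L$ gives $\operatorname{Re}\psi\le CL^{3/4}$. By the Borel–Carathéodory inequality, $|\psi''|\le CL^{-1/4}$ on $D_{L/4}$.

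On the unit circle $|F|\le2|F(0)|$, while on each quarter of it $\max|p|\ge c|F(0)|$. Therefore $\psi'(0)$ is bounded and the coefficients of $p$ are $O(|F(0)|)$. Now $|Pu|\le|p|e^{C|z|-t/4}$ on $D_{L/4}$ and $\|Pu\|\to1$, so $|F(0)|\ge c$. Returning to (3.4), we get $(1-\frac1{2n})\deg p\le k+o(1)$, that is, $\deg p\le k$. A further translation by $\overline{\psi'(0)}$ yields (3.3).

Take an orthonormal basis $u_1,\dots,u_n$ of $V$ and translate so that $u_1\to q_1e^{-t/2}$ with $q_1\in\mathcal P_k$. By (3.3) for $(u_1+u_i)/\sqrt2$, the center of each $u_i$ stays bounded. So along a subsequence $u_i\to q_ie^{\gamma_iz-t/2}$ with $q_i\in\mathcal P_k$, and $q_1+q_ie^{\gamma_iz}$ is again a polynomial times an exponential. This forces $\gamma_i=0$ and defines $\iota$.

Finally, if $u\to pe^{-t/2}\ne0$, then $w\to0$ in (3.3), and (3.2) follows. ∎

### 3.3. The outer boundary

**Proposition 3.3.** *Let $U\supset D_{S/2}$ be open, with $b=m(U)$ and $|b-\phi|\le\mu$. Let $v\in H_0^1(U)$ converge to $z^ke^{-t/2}$ in $L^2$. Suppose that on $D_{S/2}$*
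$$v=v_a+\xi,\qquad\xi=\xi_-+\xi_+,\qquad\xi_-=\sum_{j<0}c_je_j,\quad\xi_+=\sum_{j\ge k+2}c_je_j.$$
*Put $X=\|\xi\|_{L^2(D_{2T_0})}$. Then for large $\phi$,*
$$Q[v]\ge\mathcal E(a,b)+\mu X^2+\Lambda^{-1}\varepsilon(U,D_b)^2.$$

*Proof.* Write $T=T_0$. By approximation outside $D_{S/4}$, we may assume that $v$ is smooth outside $D_1$ and compactly supported in $U$. Elliptic estimates give $\xi\to0$ in $C^\infty_{\rm loc}$ and $\|\xi\|_{C^2(D_{T+1})}\le CX$. The profile $R_0=|v_a|$ tends to $t^{k/2}e^{-t/2}$, which has negative derivative for $t>k$.

Let $T_1\ge4T$ be a constant, to be chosen below. The constants $c_1,C_1$ may depend on $T_1$. In Steps 1 and 2, $c$ and $C$ do not.

*Step 1: matching.* By the implicit function theorem, $|v|$ equals a constant $\rho_0$ on a curve $t=T+\tau(\theta)$ with $\int\tau\,d\theta=0$ and $\|\tau\|_{C^1}\le CX$. Let $G$ be the interior of this curve, so $m(G)=T$. Expanding $|v|^2$ in $t$ and averaging over $\theta$ gives $\rho_0^2=R_0(T)^2+O(X^2)$.

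The density $|d_+v|^2-|d_+\xi|^2-\mu|v|^2$ has integral $Q_{D_T}[v_a]+O(\mu X^2)$ over $D_T$. On $G\triangle D_T$ it is within $C\mu X$ of a constant, because $d_+v_a=O(\mu)$. Also $m(G\setminus D_T)=m(D_T\setminus G)\le CX$, and $y(T)\le C\mu$.

Let $G'$ be bounded by the level curve $|v|=R_0(T_1+1)$ near $t=T_1+1$. The $L^2$ convergence gives $m(E)\to0$. Proposition 3.1 now yields
$$Q[v]\ge\mathcal E(a,b)-C\mu X^2+\mathcal D_1+\mathcal D_2+\tfrac12\mathcal D_3.\tag{3.5}$$

*Step 2: absorbing the error.* For $T+1\le s\le T_1$, let $N_\pm(s)^2$ be the mean of $|\xi_\pm|^2+|\nabla\xi_\pm|^2$ on the circle $t=s$. Put $N=N_++N_-$ and
$$\Sigma(s)=\sum_{l\ge2}l^2|c_{k+l}|^2s^{l-2}.$$
The formulas for the $e_j$ give three facts: $N_+^2\le C_1\Sigma$; the mean of $|d_+\xi_-|^2$ is at least $c_1N_-^2$; and
$$X^2\le C\Sigma(s)+C_1N_-(s)^2\qquad\text{for }s\ge2T.\tag{3.6}$$

The level curve $|v|=R_0(s)$ in $G'\setminus G$ is a graph $t=s+\tau_s(\theta)$. Linearizing its equation gives
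$$\tau_s=\frac{2}{1-k/s}\operatorname{Re}\frac{\xi}{v_a}\Big|_{t=s}+o(N(s))\quad\text{in }H^1(d\theta).$$
Let $\hat r_l$ be the Fourier coefficients of its radius $r(\theta)=\sqrt{s+\tau_s}$. The enclosed flux is $\sum|\hat r_l|^2$, and $\ell$ is the mean of $\sqrt{r^2+r'^2}$. So the isoperimetric deficit in (3.1) is at least
$$\sum_{l\ne0}(l^2-1)|\hat r_l|^2-o(N^2)\ge cs\Sigma-C_1N_-^2.$$
In $\mathcal D_2$ this deficit carries the weight $(1+o(1))\omega R_0'^2\,ds$. The weight is at least $c\mu\,ds/s$, because $\omega\ge y/s$, $|R_0'|\ge cR_0$ and $yR_0^2\ge c\mu$. Hence
$$\mathcal D_2\ge\mu\int_{T+1}^{T_1}\big(c\Sigma-C_1N_-^2\big)\,ds.$$

In the same range $|\kappa|+|\kappa'|\le C_1\mu$, and $|s(\rho)-t|\le C_1N(t)$. Thus the function squared in $\mathcal D_1$ is the sum of $d_+\xi$, a function of angular momentum $k+1$, and an error at most $C_1\mu(N+|\nabla\xi|)$. Projecting onto angular momenta $\le0$ isolates $d_+\xi_-$ and gives
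$$\mathcal D_1\ge\int_{T+1}^{T_1}\big(c_1N_-^2-C_1\mu^2N^2\big)\,ds.$$
By (3.6), $\mathcal D_1+\mathcal D_2\ge c\mu T_1X^2$ for large $\phi$. We fix $T_1$ so large that (3.5) becomes
$$Q[v]\ge\mathcal E(a,b)+2\mu X^2+\tfrac12(\mathcal D_2+\mathcal D_3).\tag{3.7}$$

*Step 3: the shape of $U$.* Put $\mathcal D=X^2+\mathcal D_2+\mathcal D_3$, and test the torsion problem of $U$ with
$$h=T\Big(1-\frac t{T+\tau}\Big)_++\int_0^{\hat\rho}\frac{dr}{|R'(s(r))|}.$$
The coarea formula gives
$$\int\Big(2h-\tfrac14|\nabla h|^2\Big)=\frac{b^2}2+O(X^2)-\int_T^bs\Big(1-\frac{\rho^{*\prime}}{R'}\Big)^2ds-\int_0^{\rho_0}\frac{\mathfrak d(r)\,dr}{R'(s(r))^2}.$$
By Proposition 2.3, $\omega$ and $|R'|$ lie between $\Lambda^{-1}$ and $\Lambda$. The function $x=\rho^*/R-1$ vanishes at $T$, so Hardy's inequality gives $\int x^2\le4\int(b-s)^2x'^2\le\Lambda\mathcal D_3$. Both integrals on the right are therefore at most $\Lambda\mathcal D$, and
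$$\delta(U)+\tfrac14\|\nabla(w_U-h)\|^2\le\Lambda\mathcal D.$$

Let $D'$ be the disk from Proposition 2.1, with center $z_1$. By (2.1), $\|w_U-w_{D'}\|_1\le\Lambda\sqrt{\mathcal D}$. On $D_1$ the function $h+t$ is constant up to $O(X)$. By Poincaré's inequality, $(b-|z-z_1|^2)_++t$ is then within $\Lambda\sqrt{\mathcal D}$ of a constant in $L^1(D_1)$. This forces $\min(|z_1|,1)\le\Lambda\sqrt{\mathcal D}$.

Hence $m(U\triangle D_b)\le\Lambda\sqrt{\mathcal D}$, and (2.1) gives $\varepsilon(U,D_b)\le\Lambda\sqrt{\mathcal D}$. Inserting this in (3.7) completes the proof. ∎

## 4. Results

Let $\Omega$ be open, with $m(\Omega)=\phi$ and $\mu_n(\Omega)\le\mu$, and let $V$ be spanned by its first $n$ eigenfunctions. We show that, for large $\phi$, a translate of $\Omega$ equals $\mathcal A_*$ up to capacity zero. By Proposition 2.2 and scaling, this is Theorem 1.2. It suffices to argue along a subsequence of an arbitrary sequence $\phi\to\infty$, so we may assume the conclusion of Proposition 3.2.

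### 4.1. Filling the holes

For unit vectors $u\in V$ we have $\|d_-(u-Pu)\|^2\le2\mu$. Hence there is a disk $D^\circ=D_{S'}$, with $S\le S'\le S+1$, such that $\|u-Pu\|_{H^1(\partial D^\circ)}\le\mu^{1/3}$ for all of them.

Let $\tilde f$ denote the solution of $H\tilde f=\mu\tilde f$ in $D^\circ$ with the boundary values of $f$. Expansion in the $e_j$ gives $\sup|\tilde f|\le e^S\|f\|_{H^1(\partial D^\circ)}$ and $|\widetilde{Pu}-Pu|\le\mu^{1/2}$. Thus
$$|\tilde u-Pu|\le\mu^{1/4}\quad\text{on }D^\circ.\tag{4.1}$$

By (3.2), at each point of $D^\circ$ we have $|Pu|\ge e^{-2S}$ for $u=\iota1$ or for $u=\iota z^k$. Outside $\Omega$, $|Pu|=|u-Pu|$. Proposition 2.1 with $q=e^{\phi/2}$ therefore gives
$$m(D^\circ\setminus\Omega)\le2\big(Ce^{2S}\sqrt{q\mu}\big)^q\le\exp(-e^{\phi/2}).\tag{4.2}$$

Next we choose the origin and an element of $V$. For $|w|\le1$ let $a(w)=m(\{|z-w|\le r_0\}\setminus\Omega)$ if $n\ge3$, and $a(w)=0$ if $n=2$. Let $c_j^w(f)$ be the coefficient of $e_j$ in $\mathcal T_w\tilde f$. Consider the equations
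$$c_j^w(\iota p)=c_j^w(\mathcal T_{-w}v_{a(w)}),\qquad0\le j\le k+1.$$
Both sides are continuous in $w$. Uniformly in $w$, the right side tends to $\delta_{jk}$, and the left side tends to the $j$-th Taylor coefficient of $p(z+w)e^{-z\bar w-|w|^2/2}$. So the equations with $j\le k$ determine $p$ continuously, and the last one becomes $-\bar w+o(1)=0$. Brouwer's theorem gives a solution, with $w\to0$ and $p\to z^k$.

We translate everything by this $w$ and keep the notation. Now $D_{2S/3}\subset D^\circ\subset D_{2S}$. Let $u\in V$ be the chosen element and put $\xi=\tilde u-\tilde v_a$. Define $v=v_a+\xi$ in $D^\circ$ and $v=u$ elsewhere. Then
$$u=v+\zeta,\qquad\zeta\in H_0^1(D^\circ),\qquad v\in H_0^1(U),\qquad U=\Omega\cup D^\circ.$$
Let $K=\{|z|\le r_0\}\setminus\Omega$ if $n\ge3$, and $K=\emptyset$ if $n=2$. Put
$$K'=D^\circ\setminus(\Omega\cup K),\quad a=m(K),\quad a'=m(K'),\quad b=\phi+a+a',\quad\varepsilon=\varepsilon(U,D_b).$$
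By construction and (4.1), $v$ satisfies the hypotheses of Proposition 3.3. Outside $D_{1/4}$ we have $|v_a-\tilde v_a|\le\mu^{1/2}$, so (3.2) and (4.1) also give
$$|v|\ge e^{-2S}\quad\text{on }D^\circ\setminus D_{1/4}.\tag{4.3}$$

### 4.2. Minimizers for $\lambda_2$

Here $a=a_*=0$ and $v$ solves $Hv=\mu v$ in $D^\circ$. Thus $Q[u]=Q[v]+Q[\zeta]$. On $D_{1/4}$ we have $d_-v\to(1-t)e^{-t/2}>\frac12$ uniformly. Almost everywhere on $K'$, $\zeta=-v$ and $d_-\zeta=-d_-v$. By (2.3) and (4.3), $Q[\zeta]\ge e^{-7S}a'$.

Proposition 3.3 and (2.5) give
$$0\ge Q[u]\ge(e^{-7S}-C\mu)a'+\Lambda^{-1}\varepsilon^2.$$
Hence $a'=\varepsilon=0$. The equality $\varepsilon=0$ implies $w_{U\cup D_b}=w_{D_b}$, and so $U\subset D_b$. Therefore $\Omega\subset\mathcal A_*$.

### 4.3. Minimizers for $\lambda_n$, $n\ge3$

The mode of angular momentum $k$ will show that the hole $K$ is at least as large as that of $\mathcal A_*$. The radial mode will bound its capacity from above.

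**A lower bound for the hole**

**Proposition 4.1.** *We have $a\ge a_*$, $a'\le a-a_*$ and $\varepsilon^2\le\Lambda(a-a_*)$.*

*Proof.* For $t>a$ we have $d_-v_a=z^{k-1}\Gamma(t)e^{-t/2}$, where $\Gamma(a+)\to k$ and $\Gamma'=-(1+\mu)g_a$. (For $a=0$, read $g_0=M_k$.) Extend $\Gamma$ as a constant to $[0,a]$ and put $\beta=z^{k-1}\Gamma e^{-t/2}$. Then $d_-^*\beta=(1+\mu)v_a$ in $D^\circ$, so
$$Q(v_a,f)=-\int_{D_a}\bar\beta\,d_-f\qquad\text{for }f\in H_0^1(D^\circ).$$

Let $\chi$ be a standard radial cutoff, equal to $1$ for $|z|\le r_0$ and to $0$ for $|z|\ge2r_0$. Put $\zeta_1=\zeta+\chi\xi$ and $q=\beta(\mathbf 1_{D_a}-\mathbf 1_K)$. Almost everywhere on $K$ we have $\zeta_1=-v_a$, and hence $d_-\zeta_1=q$. Completing the square gives
$$2\operatorname{Re}Q(v_a,\zeta_1)+Q[\zeta_1]=\mathcal B+\|d_-\zeta_1-q\|^2-(1+\mu)\|\zeta_1\|^2,\tag{4.4}$$
where, because $m(K)=m(D_a)$,
$$\mathcal B=\int_K|\beta|^2-\int_{D_a}|\beta|^2\ge c\int_{K\triangle D_a}|t^{k-1}-a^{k-1}|.$$

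We show that $q$ is small in a weak norm. Let $I(\theta)=\int|q(re^{i\theta})|\,dr$. With $x=r^k$ and $k\geq2$, we have
$$|r^{2k-2}-a^{k-1}|\,r\,dr\ge k^{-1}|x-a^{k/2}|\,dx.$$
The integral of $|x-a^{k/2}|$ over a set of length $l$ is at least $l^2/4$. Hence $\int I^2d\theta\le C\mathcal B$, and $\|q\|_1\le Cr_0\sqrt{\mathcal B}$. For $\varphi\in W^{1,4/3}(D_1)\subset L^4$,
$$\int\sup_{r\le r_0}r^2|\varphi|^2\,d\theta\le C\int_{|z|\le r_0}\big(|\varphi|^2+r_0|\varphi||\nabla\varphi|\big)\le Cr_0\|\varphi\|_{W^{1,4/3}}^2.$$
Thus $|\int q\varphi|\le C\sqrt{r_0\mathcal B}\,\|\varphi\|_{W^{1,4/3}}$.

Fix a radial $\chi_1\in C_0^\infty(D_1)$ equal to $1$ on $D_{1/2}$, and let
$$\zeta_q(z)=\chi_1(z)\,e^{t/2}\int\frac{e^{-|w|^2/2}q(w)}{\bar z-\bar w}\,dm(w).$$
The Cauchy transform maps $L^{4/3}(D_1)$ boundedly to $W^{1,4/3}(D_1)$. By duality and the bound on $\|q\|_1$,
$$\|\zeta_q\|_4+\|d_-\zeta_q-q\|\le C\sqrt{r_0\mathcal B}.$$
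With $\zeta_2=\zeta_1-\zeta_q$, it follows from (2.3) that (4.4) is at least
$$\mathcal B+e^{-2S}\|d_-\zeta_2\|^2-C\sqrt{r_0\mathcal B}\,\|d_-\zeta_2\|-Cr_0\mathcal B\ \ge\ ce^{-2S}\|\zeta_1\|_4^2.$$

We now pass from $\zeta_1$ back to $\zeta$. We have $Q(\xi,\zeta)=0$, $Q(v_a,\chi\xi)=0$ and $Q[\chi\xi]\ge0$. Since $\xi(0)=0$, also $\|(H-\mu)(\chi\xi)\|_{4/3}\le Cr_0^{1/2}X$. Hence
$$Q[u]-Q[v]\ge e^{-3S}\|\zeta_1\|_4^2-r_0^{1/2}X^2,$$
and Proposition 3.3 gives
$$0\ge\mathcal E(a,b)+\tfrac12\mu X^2+\Lambda^{-1}\varepsilon^2+e^{-3S}\|\zeta_1\|_4^2.$$

By (2.5) and (4.2), this implies $X=o(r_0^k)$. Together with (4.3), we get $|\zeta_1|=|v-\chi\xi|\ge r_0^k/4$ on $K'$. The last term above is then at least $ce^{-3S}r_0^{2k}\sqrt{a'}$, which is at least $a'$ by (4.2). A second use of (2.5) gives
$$c\mu(a_*-a)_++\tfrac12a'+\Lambda^{-1}\varepsilon^2\le C\mu(a-a_*)_+.$$
All three claims follow. ∎

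In particular, $\varepsilon$ is smaller than every power of $\Lambda^{-1}$.

**Comparison of Green's functions**

The mode of angular momentum $k$ is nearly resonant at energy $\mu$, so we remove it. Fix a nonzero $\chi_0\in C_0^\infty(1,2)$ with $\chi_0\ge0$. Let $\Pi$ be the orthogonal projection onto $z^k\chi_0(t)$, and put $\mathcal G_W=(H_W+\Pi-\mu)^{-1}$.

In sector $k$ we have $H+\Pi\ge c$. By (2.2), $H_{D_b}+\Pi$ therefore has $k$ eigenvalues of size $o(\mu)$, and all others exceed $2\mu$. Factoring the cube of $\mathsf R_U-\mathsf R_{D_b}$ through $L^\infty$ and $L^1$ gives $\|\mathsf R_U-\mathsf R_{D_b}\|_{2\to2}\le\Lambda\varepsilon^{1/3}$. Thus $H_U+\Pi$ has exactly $k$ eigenvalues below $\mu$, and none within $\mu/2$ of $\mu$.

With $\mathsf M=\mu+\frac12-\Pi$, the resolvent identity reads
$$\mathcal G_U-\mathcal G_{D_b}=(1+\mathcal G_U\mathsf M)(\mathsf R_U-\mathsf R_{D_b})(1+\mathsf M\mathcal G_{D_b}).$$
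It holds likewise for the pair $D_b,D_{b_*}$. By Proposition 2.1,
$$\|\mathcal G_U-\mathcal G_{D_b}\|_{\infty\to1}\le\Lambda\varepsilon,\qquad\|\mathcal G_{D_b}-\mathcal G_{D_{b_*}}\|_{\infty\to1}\le\Lambda(a-a_*).\tag{4.5}$$

Every complex measure $\sigma$ of finite energy on $K$ satisfies
$$\langle\sigma,\mathcal G_U\sigma\rangle\ge0.\tag{4.6}$$
Indeed, the form $Q+\Pi$ is nonpositive on $V\cap\ker\Pi$, which has dimension at least $k$. Since $\sigma$ annihilates $H_0^1(\Omega)$, the function $\mathcal G_U\sigma$ is orthogonal to that space with respect to $Q+\Pi$. If (4.6) failed, the form would be nonpositive on a subspace of $H_0^1(U)$ of dimension $k+1$.

Let $\sqrt\alpha$ be the logarithmic capacity of $K$, so $a\le\alpha\le r_0^2$ by Pólya's inequality [15]. Let $\sigma_0$ be the uniform probability measure on the circle $t=\alpha$. We regard $e_0$ as a function of $t$. Solving the radial equation gives, for $\alpha\le t\le S$,
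$$\mathcal G_{D_b}\sigma_0=e_0(\alpha)\,e_0(t)\,J_b(t),\qquad J_b'(t)=-\frac{e^t}{tM_0(t)^2}\le-\frac1t.\tag{4.7}$$
Let $\|\cdot\|_*$ be the norm dual to $C^2(\overline{D_{1/4}})$.

**Proposition 4.2.** *If $\sigma$ is a measure of finite energy on $K$ with total variation $1$, then*
$$\langle\sigma,(\mathcal G_U-\mathcal G_{D_b})\sigma\rangle\le\Lambda\varepsilon^2+\Lambda\varepsilon\|\sigma-\sigma_0\|_*.$$
*Moreover,*
$$\langle\sigma_0,\mathcal G_{D_b}\sigma_0\rangle\le-\tfrac12\log(\alpha/a_*)+\Lambda(a-a_*).$$

*Proof.* The function $F_\sigma=\sigma-(H-\mu)(\chi_1\mathcal G_{D_b}\sigma)$ is smooth and supported in $D_1$. It is linear in $\sigma$, and $\|F_\sigma\|_\infty\le\Lambda\|\sigma\|_*$. For $W=U,D_b,D_{b_*}$ we have $\mathcal G_W\sigma=\chi_1\mathcal G_{D_b}\sigma+\mathcal G_WF_\sigma$. So in the quadratic form of a difference of these operators, $\sigma$ may be replaced by $F_\sigma$.

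The second claim now follows from (4.5) and (4.7), because $\nu_0(a_*,b_*)=\mu$ implies $J_{b_*}(a_*)=0$.

For the first claim, put $F=F_{\sigma_0}$, $f=\mathcal G_UF$ and $f_0=\mathcal G_{D_b}F$. By (4.5), it suffices to prove $\langle F,f-f_0\rangle\le\Lambda\varepsilon^2$.

Let $T=S/2$, and take $g$ and $y$ from Proposition 2.3 with $j=0$. The radial function $f_0$ is a multiple of $ge^{-t/2}$ for $t\ge T$. From (4.7) and $0<y(T)\le1$ we get $|f_0(T)|\ge1$. By (4.5) and elliptic estimates, $f-f_0$ is $O(\Lambda\varepsilon)$ in $L^1(\mathbb C)$ and in $C^2(D_{T+1})$.

We repeat Step 1 of the proof of Proposition 3.3, with $j=0$, $G'=G$ and constants of size $\Lambda$. The $L^1$ bound gives $m(E)\le\Lambda\varepsilon$. The result is
$$Q[f]\ge\hat Q[f]-\Lambda\varepsilon^2,\qquad\hat Q[f]:=Q_{D_T}[f]+\frac{y(T)}{2\pi}\int|f|^2_{t=T}\,d\theta.$$
Integration by parts shows that $\hat Q(f_0,\cdot)=\langle F,\cdot\rangle$ on $H^1(D_T)$. Therefore
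$$-\langle F,f\rangle=Q[f]+\|\Pi f\|^2-2\langle F,f\rangle\ge\hat Q[f-f_0]-\langle F,f_0\rangle-\Lambda\varepsilon^2.$$
Since $|\hat Q[f-f_0]|\le\Lambda\varepsilon^2$, the claim follows. ∎

**The shape of the hole**

Let $z_K$ be the barycenter of the equilibrium measure of $K$, and let $\sigma_K$ be the equilibrium measure of $K-z_K\subset\{|z|\le2r_0\}$. Put
$$\delta_K=1-a/\alpha,\qquad\eta=r_0\sqrt{\delta_K}.$$

**Proposition 4.3.** *We have $\|\sigma_K-\sigma_0\|_{H^{-2}}\le\Lambda\eta$. For radial $\varphi\in W^{2,\infty}(D_{1/4})$,*
$$\Big|\int\varphi\,d(\sigma_K-\sigma_0)\Big|\le\Lambda\eta^2\|\Delta\varphi\|_\infty.$$

*Proof.* Let $\mathsf g(z)=\int\log|z-w|^2d\sigma_K(w)-\log\alpha$ and $\mathsf g_0=\log_+(t/\alpha)$. By Frostman's theorem [15], $\mathsf g\ge0$, with equality almost everywhere on $K-z_K$. The Dirichlet integral of $(l-\mathsf g)_+$ with respect to $dx$ is $4\pi l$. The Pólya–Szegő inequality therefore gives
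$$m\{\mathsf g<l\}\ge ae^l\qquad(l>0).\tag{4.8}$$

For $|z|>2r_0$ put
$$\Psi(z)=z\exp\int\log(1-w/z)\,d\sigma_K(w)=z+O(1/z).$$
Then $|\Psi|^2=\alpha e^{\mathsf g}$ and $\big||\Psi|-|z|\big|\le2r_0$. Since $\operatorname{Re}(z\Psi'/\Psi)>0$, the map $\Psi$ is univalent. Its inverse has the form $w+\sum_{j\ge1}b_jw^{-j}$ on $|w|>4r_0$. For $\varrho=5r_0$, the area formula and (4.8) give $\sum j|b_j|^2\varrho^{-2j}\le\delta_K\varrho^2$. Hence
$$|\mathsf g-\mathsf g_0|\le C\sqrt{\delta_K}\,r_0^2/t\qquad\text{for }|z|\ge8r_0.\tag{4.9}$$

Let $t_1=(20r_0)^2$, $l_1=\log(t_1/\alpha)$ and $Y=D_{t_1}\triangle\{\mathsf g<l_1\}$. Since $\alpha\ge a_*$, we have $l_1\le\Lambda$. By (4.9), $m(Y)\le Ct_1\sqrt{\delta_K}$, and $|\mathsf g-l_1|\le C\sqrt{\delta_K}$ on $Y$. For $p=1,2$, the layer cake formula and (4.8) give
$$\int_{D_{t_1}}(\mathsf g^p-\mathsf g_0^p)=\int(l_1^p-\mathsf g_0^p)_+-\int(l_1^p-\mathsf g^p)_++\int_Y|l_1^p-\mathsf g^p|\le\Lambda\eta^2.$$

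The circular mean of $\mathsf g-\mathsf g_0$ is nonnegative and vanishes for $|z|\ge2r_0$. So the case $p=1$ bounds its $L^1$ norm by $\Lambda\eta^2$. The same sign gives $\int_{D_{t_1}}\mathsf g_0(\mathsf g-\mathsf g_0)\ge0$. So the case $p=2$ and (4.9) give $\|\mathsf g-\mathsf g_0\|^2\le\Lambda\eta^2$. Both claims follow from $\sigma_K-\sigma_0=\frac14\Delta(\mathsf g-\mathsf g_0)\,dm$. ∎

We shall use (4.6) with $\sigma=\mathcal T_{-z_K}\sigma_K$. This measure is supported on $K$, and $\|\sigma-\sigma_0\|_*\le\Lambda(\eta+|z_K|)$.

**Proposition 4.4.** *We have $\langle\sigma,\mathcal G_{D_b}\sigma\rangle\le\langle\sigma_0,\mathcal G_{D_b}\sigma_0\rangle-|z_K|^2+\Lambda\eta^2$.*

*Proof.* On $D_{1/2}\times D_{1/2}$, write the kernel of $\mathcal G_{D_b}$ as the kernel of $(H_{\mathbb C}-\mu)^{-1}$ plus a remainder $\mathcal R$. The first kernel is invariant under magnetic translations. It equals
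$$e^{i\operatorname{Im}z\bar w}\big(-e_0(x)\log x+\gamma(x)\big),\qquad x=|z-w|^2,$$
with $\gamma$ real and smooth; see [3, Section 3.1]. The remainder is rotation invariant and solves the homogeneous equation, so
$$\mathcal R(z,w)=\sum_j\beta_je_j(z)\overline{e_j(w)}.$$
Derivatives of $\gamma$ and $\mathcal R$ of any fixed order are $O(\Lambda)$.

In the sectors $j=0,1$, the normalized ground states of $D_b$ and of the plane differ by $O(\sqrt\mu)$, by Proposition 2.1. The rest of the spectrum in these sectors lies in $[1,\infty)$, as does the whole spectrum in sector $-1$. With $\nu_j=\nu_j(0,b)=o(\mu)$, it follows that $\beta_{-1}=O(1)$ and
$$\beta_j=(1+o(1))\Big(\frac1{\nu_j-\mu}+\frac1\mu\Big)+O(\mu^{-1/2})\sim-\frac{\nu_j}{\mu^2}\qquad(j=0,1).$$
Since $\nu_0=o(\nu_1)$ and $|z_K|\le r_0$,
$$\mathcal R(z_K,z_K)-\mathcal R(0,0)=\big(\beta_1+\beta_{-1}-(1+2\mu)\beta_0\big)|z_K|^2+O(\Lambda|z_K|^4)\le-3|z_K|^2.\tag{4.10}$$

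Put $\mathcal G'=\mathcal T_{z_K}\mathcal G_{D_b}\mathcal T_{-z_K}$, so that $\langle\sigma,\mathcal G_{D_b}\sigma\rangle=\langle\sigma_K,\mathcal G'\sigma_K\rangle$. On real measures only the real part of the kernel of $\mathcal G'$ matters. Near the origin it has the form
$$-\log|z-w|^2+\mathsf r+\mathsf r',\qquad\|\mathsf r'\|_{C^4}\le\Lambda|z_K|.$$
The kernel $\mathsf r$ is rotation invariant. It is a smooth function plus $\log|z-w|$ times a smooth function that vanishes to second order on the diagonal. After localization it is thus a pseudodifferential operator of order $-4$, and maps $H^{-2}$ to $H^2$ with norm at most $\Lambda$. The function $\int\mathsf r(\cdot,w)\,d\sigma_0(w)$ is radial, and its second derivatives are at most $\Lambda\log(1/\alpha)$, which is again of size $\Lambda$.

The measures $\sigma_K$ and $\sigma_0$ have the same logarithmic energy. Expanding in $\sigma_K-\sigma_0$ and using Proposition 4.3, we get
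$$\langle\sigma_K,\mathcal G'\sigma_K\rangle\le\langle\sigma_0,\mathcal G'\sigma_0\rangle+\Lambda\eta^2+\Lambda\eta|z_K|.$$
Solutions of $Hf=\mu f$ satisfy $\int f\,d\sigma_0=e_0(\alpha)f(0)$. So $\langle\sigma_0,(\mathcal G'-\mathcal G_{D_b})\sigma_0\rangle$ is $e_0(\alpha)^2$ times the left side of (4.10). Young's inequality completes the proof. ∎

We combine (4.6) with Propositions 4.1, 4.2 and 4.4, and use Young's inequality on the mixed terms. This gives
$$\log\frac\alpha{a_*}+|z_K|^2\le\Lambda(a-a_*)+\Lambda r_0^2\delta_K.$$
On the other hand, $a_*\le a\le r_0^2$ implies
$$\log\frac\alpha{a_*}\ge\delta_K+\frac{a-a_*}a\ge\delta_K+r_0^{-2}(a-a_*).$$
Since $\Lambda r_0^2\to0$, we conclude that $a=a_*$, $\delta_K=0$ and $z_K=0$.

Proposition 4.1 now gives $a'=\varepsilon=0$, so $U\subset D_{b_*}$. Moreover $\mathsf g=\mathsf g_0$, so $K$ agrees with $D_{a_*}$ up to a null set. As $\Omega$ is open, $\Omega\subset\mathcal A_*$.

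### 4.4. End of the proof of Theorem 1.2

In both cases we have shown that $\Omega\subset\mathcal A_*$. Let $f$ be the eigenfunction of $\mathcal A_*$ with angular momentum $k$ and eigenvalue $\mu$. Then $Q\le0$ on $V+\mathbb Cf$. Since $\mu_{n+1}(\mathcal A_*)>\mu$, it follows that $f\in V\subset H_0^1(\Omega)$. So $f$ vanishes quasi-everywhere outside $\Omega$. But $f$ has no zeros in $\mathcal A_*\setminus\{0\}$. Hence $\mathcal A_*\setminus\Omega$ has capacity zero. ∎

## Appendix A. Disks and annuli

Let $g$ be the ground state profile of $D_b$ in sector $j\ge0$, with $g(0)=1$. It is positive and decreasing. For a Lipschitz function $\chi$ that vanishes on $[0,a]$, testing with $g\chi$ gives
$$0\le\nu_j(a,b)-\nu_j(0,b)\le\frac{\int t^{j+1}e^{-t}g^2\chi'^2\,dt}{\int t^je^{-t}g^2\chi^2\,dt}.\tag{A.1}$$
For $j\ge1$ take $\chi=\min(1,(t/a-1)_+)$, which makes the numerator $O(a^j)$. For $j=0$ take $\chi=\min(1,\log_+(t/a)/\log(1/a))$, which makes it at most $1/\log(1/a)$. As $a\to0$ and $b\to\infty$, the denominator tends to $j!$.

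**Proof of Proposition 1.3.** The ground state profile of sector $j+1$ satisfies
$$-tg''-(j+1-t)g'=\nu_{j+1}g+g'<\nu_{j+1}g.$$
Hence $\nu_j(0,b)<\nu_{j+1}(0,b)$ for $j\geq0$. All other eigenvalues of $D_b$ exceed $1$, by comparison with the plane. The profile $1-t/n$ shows that $\nu_k(0,n)=1$. Thus $\mu_n(D_\phi)=\nu_k(0,\phi)$ for $\phi\ge n$.

Hadamard's formula gives $\partial_b\nu_k(0,b)<0$. Since $k\ge2$, (A.1) shows that for small $a>0$,
$$\mu_n(\mathcal A(a,a+\phi))\le\max_{0\le j\le k}\nu_j(a,a+\phi)<\nu_k(0,\phi).\qquad∎$$

**Proof of Proposition 2.2.** For $n=2$, use (2.2) and the ordering just proved. Let $n\ge3$, and consider those $a$ for which $\frac12\le\nu_k(0,\phi)\log(1/a)\le2$. By (A.1) and (2.2),
$$\nu_j(a,a+\phi)\sim\nu_j(0,\phi)\quad(1\le j\le k),\qquad\nu_0(a,a+\phi)\le\frac{1+o(1)}{\log(1/a)}.$$

By Proposition 2.1, the normalized radial ground state profile of the annulus tends to $1$ in $L^2(e^{-t}dt)$. So it is at least $1-o(1)$ somewhere in $[1,2]$. It vanishes at $a$, so by Cauchy–Schwarz its energy is at least $(1-o(1))\big/\int_a^2e^tt^{-1}dt$. Hence $\nu_0(a,a+\phi)\sim1/\log(1/a)$.

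The intermediate value theorem gives $a_*$ with $\nu_0=\nu_k=:\mu$, and then $\log(1/a_*)\sim1/\mu$. The sectors $1,\dots,k-1$ each have an eigenvalue below $\mu$, and $\mu_{n+1}(\mathcal A_*)\ge\mu_{n+1}(D_{b_*})>\mu$. Therefore $\mu_{n-1}(\mathcal A_*)=\mu_n(\mathcal A_*)=\mu$. ∎

**Proof of Proposition 2.3.** Solve (2.4) backwards from $g(b)=0$, $g'(b)<0$. Put
$$g^0(t)=\int_t^be^xx^{-j-1}dx,\qquad Y=t^je^{-t}y.$$
As long as $g'<0$ on $[t,b]$, the Wronskian of $g$ and $g^0$ gives
$$0\le\frac1{g^0(t)}-Y(t)=\mu\int_t^bx^je^{-x}\frac{g(x)g^0(x)}{g(t)g^0(t)}\,dx\le\mu\int_T^\infty x^je^{-x}dx.$$
We have $1/g^0(t)\ge1/g^0(T)\sim\phi^{j+1}e^{-\phi}$. For both choices of $(j,T)$, it follows that $\frac12\le Yg^0\le1$. So $g'<0$ persists down to $T$, and the bounds on $y$ follow.

Normalize $g(T)=1$ and let $j=k$. Integrating (2.4) gives
$$t^{k+1}e^{-t}|g'|=Y(T)+\mu\int_T^tx^ke^{-x}g\,dx\asymp\mu.$$
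The Wronskian of $g$ and $\partial_bg$ then gives $-\partial_bY(T)=b^{k+1}e^{-b}g'(b)^2\asymp\mu$.

Integration by parts shows that
$$\mathcal E(a,b)=|v_a|^2_{t=T}\,\Big(y(T)+\frac{Tg_a'(T)}{g_a(T)}\Big),$$
with $g_0=M_k$. The first factor is $\asymp1$. The bracket vanishes at $(a_*,b_*)$, because $\nu_k(a_*,b_*)=\mu$. Its $b$-derivative is $\asymp-\mu$. For $k\ge2$, the formula for $g_a$ shows that its $a$-derivative is $O(a^{k-1})=o(\mu)$. This proves (2.5). ∎
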